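\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\wt}{\widetilde}
\newcommand{\wh}{\widehat}
\newcommand{\mmc}{\mathrm{mmc}}
\newcommand{\tm}{\mathrm{tm}}

\title{Distance Oracles for All Symmetric Norms\\ beyond the Modulus of Concentration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{distance oracle} stores points $x_1,\dots,x_n\in\R^d$ and, given $q\in\R^d$ and $\mathsf S\subseteq[n]$, reports $(1\pm\epsilon)$-approximations of the distances from $q$ to the points indexed by $\mathsf S$. For a general symmetric norm $l$, the oracle of Deng, Song, Weinstein and Zhang spends $\wt O(\epsilon^{-9}\mmc(l)^2)$ time per distance, where $\mmc$ is the maximum modulus of concentration. They asked whether the dependence on $\mmc(l)$ can be avoided.

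We show that it can. We give one data structure for \emph{all} symmetric norms, with the norm and the accuracy chosen at query time. It has $\wt O(nd)$ space and preprocessing time, $\wt O(d)$ worst-case update time, and $\wt O(d+|\mathsf S|\epsilon^{-2}\tau^2)$ query time, where $\tau$ is a truncated modulus of the norm. We always have $\tau=\wt O(\mmc(l))$. For constant $\epsilon$, the value $\tau$ is polylogarithmic for every symmetric norm of bounded finite cotype, including Lorentz and Orlicz norms whose $\mmc$ is polynomial in $d$. Both queries and updates may be adaptive. For oracles that read only the records of the two points being compared, we also prove an unconditional lower bound in terms of the truncated modulus.
\end{abstract}

\section{Introduction}

Classification, clustering and similarity search all compare a new point with many stored points. Comparing a query with $|\mathsf S|$ points of $\R^d$ directly takes $d|\mathsf S|$ time. A distance oracle preprocesses the data so that, once the query has been read, each further distance costs much less than $d$.

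The usual tool is linear sketching. For $\ell_p$ with $p\le2$, sketches of polylogarithmic size suffice \cite{jl84,i06}. For $p>2$ the right size is $\wt\Theta(d^{1-2/p})$ \cite{bjks04,iw05}. A norm $l$ is \emph{symmetric} if permuting coordinates and changing their signs leave it unchanged. B{\l}asiok, Braverman, Chestnut, Krauthgamer and Yang \cite{bbc17} showed that the streaming complexity of such a norm is $\mmc(l)^2$, up to $\mathrm{poly}(\epsilon^{-1}\log d)$ factors (see Definition~\ref{def:mmc}).

Building on that work, Deng, Song, Weinstein and Zhang \cite[Theorem D.1]{dswz22} gave a dynamic oracle for any one symmetric norm. It has space and preprocessing time $\wt O(\epsilon^{-9}n(d+\mmc(l)^2))$, update time $\wt O(\epsilon^{-4}d)$, and query time $\wt O(\epsilon^{-9}(d+|\mathsf S|\mmc(l)^2))$. A distance between two stored points costs $\wt O(\epsilon^{-9}\mmc(l)^2)$. To our knowledge, these are the best published bounds for general symmetric norms. No linear sketch can remove the factor $\mmc(l)^2$. An oracle, however, sees the whole data set and has room to store it. The first open problem of \cite{dswz22} amounts to the following.
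\begin{center}
\emph{Can an oracle estimate a distance in less time than it takes to read a sketch?}
\end{center}
We answer it positively, for a version of their problem in which the norm and the accuracy are part of the query.

\begin{definition}[Universal symmetric-norm distance oracle]\label{def:problem}
The data structure supports the following operations, where $l$ is any symmetric norm on $\R^d$ and $\epsilon\in(0,1)$.
\begin{itemize}
\item \textsc{Init}$(x_1,\dots,x_n)$ stores $n$ points of $\R^d$.
\item \textsc{UpdateX}$(z,i)$ replaces $x_i$ by $z$.
\item \textsc{Query}$(q,\mathsf S,l,\epsilon)$ returns a number in $(1\pm\epsilon)\|q-x_i\|_l$ for each $i\in\mathsf S$.
\item \textsc{EstPair}$(i,j,l,\epsilon)$ returns a number in $(1\pm\epsilon)\|x_i-x_j\|_l$.
\end{itemize}
\end{definition}

Dependence on the data is known to bypass sketching barriers in near neighbor search, for $\ell_\infty$ \cite{i01}, for $\ell_p$ \cite{ann18,knt21} and for symmetric norms \cite{ann17}. It also gives fast decompositions of $\ell_\infty$ \cite{kpp26} and small sketches for $\ell_p$ with an average-distortion guarantee \cite{bbm24}. These results lose at least a constant factor in the distance. Adaptive distance queries were studied for $\ell_p$ with $p\le 2$ in \cite{cn20,cn22,csw23}.

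\paragraph{Notations.}
Let $n,d\ge2$. Let $\K$ be the set of powers of two in $[d]$, including $1$, and let $\kappa=|\K|$. For $w\in\R^d$, let $w_1^*\ge\dots\ge w_d^*$ be the magnitudes of its entries, and let $N_w(t)=|\{m:|w_m|>t\}|$. The vector $w_A$ agrees with $w$ on $A\subseteq[d]$ and is zero elsewhere. For the norm $l$ under discussion, $\phi(k)$ is the norm of a vector with $k$ ones and $d-k$ zeros. The notation $\wt O$ hides a fixed polynomial in $\log(ndQ/\delta)$, with $Q$ and $\delta$ as in Theorem~\ref{thm:main}. In our bounds it hides no dependence on $l$ or $\epsilon$.

\paragraph{Model.}
A word holds a real number. Arithmetic, comparisons, logarithms, uniform random draws, and rounding of polynomially bounded numbers take unit time. As in \cite{dswz22}, the norm is accessed by evaluating it on a vector given as a list of values with multiplicities. We charge the length of the list for such a call. A query makes $\kappa$ calls to obtain $\phi$ on $\K$, and then one call per distance.\footnote{The lists can be shortened to $O(\epsilon^{-1}\log(d/\epsilon))$ values, as in \cite{dswz22}. Delete the entries below $\epsilon/d$ times the largest, and round the rest down to powers of $1+\epsilon$. This changes the norm by a fraction of at most $2\epsilon$.}

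\subsection{Our Results}

We recall the parameter of \cite{bbc17,dswz22} and then define the one that replaces it.

\begin{definition}[$\mmc$]\label{def:mmc}
Let $\mathfrak b_k$ and $M_k$ be the maximum and the median of $l$ on the Euclidean unit sphere of $\R^k\times\{0\}^{d-k}$. Then $\mmc(l)=\max_{k\in[d]}\mathfrak b_k/M_k$.
\end{definition}

\begin{definition}[Truncated modulus]\label{def:tm}
For $\lambda\ge1$, let
\[
\tm(l,\lambda)=\max\Big\{\frac{\phi(a)/\sqrt a}{\phi(b)/\sqrt b}\ :\ a,b\in\K,\ a\le b,\ \phi(b)\le\lambda\,\phi(a)\Big\}.
\]
\end{definition}

This quantity is at least $1$ and is nondecreasing in $\lambda$. For every $\lambda$ it is $O(\mmc(l)\sqrt{\log d})$ (Lemma~\ref{lem:compare}). We will use $\lambda=\mathrm{polylog}(nd)/\epsilon$, for which it is often far smaller; see Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|l|}\hline
{\bf Norm} $l$ & $\mmc(l)^2$ & $\tm(l,\lambda)^2$\\\hline
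any symmetric norm of cotype $p$ with constant $C$ & can be $\Omega(d^{1-2/p})$ & $\le C^p\lambda^{p-2}$\\\hline
Orlicz, with $G(y)/G(x)\le C_G(y/x)^p$ for $0<x<y$ & can be $\Omega(d^{1-2/p})$ & $\le C_G\lambda^{p-2}$\\\hline
weighted sums and maxima of $\ell_r$ norms, $r\le p$ & can be $\Omega(d^{1-2/p})$ & $\le\lambda^{p-2}$\\\hline
Lorentz $\ell_{p,r}$, $1\le r\le p$ (including $\ell_p$) & $\wt\Omega(d^{1-2/p})$ & $O(\lambda^{p-2})$\\\hline
$\ell_p$ norm of the $k$ largest entries & $\wt\Omega(d/k^{2/p})$ & $\le(d/k)\lambda^{p-2}$\\\hline
top-$k$ norm & $\wt\Omega(d/k)$ & $\le d/k$\\\hline
\end{tabular}
\caption{The two parameters for fixed $p>2$. The entries are verified in Section~\ref{app:norms}.}\label{tab}
\end{table}

\begin{theorem}[Main result]\label{thm:main}
Let $Q\ge1$ and $\delta\in(0,1)$. There are a number $\Lambda=O(\log^4(nd))$ and a data structure for Definition~\ref{def:problem} with $\wt O(nd)$ space and the following worst-case running times.
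\begin{itemize}
\item \textsc{Init} takes $\wt O(nd)$ time.
\item \textsc{UpdateX} takes $\wt O(d)$ time.
\item \textsc{Query} takes $\wt O\big(d+|\mathsf S|\cdot\epsilon^{-2}\,\tm(l,\Lambda/\epsilon)^2\big)$ time.
\item \textsc{EstPair} takes $\wt O\big(\epsilon^{-2}\,\tm(l,\Lambda/\epsilon)^2\big)$ time.
\end{itemize}
In any sequence of operations fixed in advance, each call is correct with probability at least $1-\delta$. If instead every operation may depend on the earlier answers, and at most $Q$ operations are calls to \textsc{Query} or \textsc{EstPair}, then all answers are correct with probability at least $1-\delta$.
\end{theorem}

Up to logarithmic factors, which we have not optimized, each bound is at least as good as its counterpart in \cite{dswz22} for every symmetric norm. The cost per distance never exceeds $\wt O(\epsilon^{-2}\mmc(l)^2)$, and all other costs are independent of $\epsilon$. In the first four rows of Table~\ref{tab}, with the constants fixed, the cost per distance falls from a power of $d$ to $\mathrm{poly}(\epsilon^{-1}\log(ndQ/\delta))$.

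Some dependence on the truncated modulus is necessary, at least for \emph{local} oracles. These keep one record per point, which may depend on all the data, and answer \textsc{EstPair} from the two records concerned. Our oracle and that of \cite{dswz22} both have this form.

\begin{theorem}[Lower bound, informal version of Theorem~\ref{thm:lower}]
Let $d=o(\sqrt n)$. For every symmetric norm $l$, a local oracle with records of $o(\sqrt n)$ bits must read $\Omega(\tm(l,2))$ bits to estimate a distance within $1\pm0.1$. For every $\epsilon\le0.1$, there is a symmetric norm within a factor $1+2\Lambda$ of $l$ for which accuracy $\epsilon$ requires $\Omega(\tm(l,\Lambda/\epsilon))$ bits.
\end{theorem}

\paragraph{Roadmap.}
Section~\ref{sec:tech} explains the ideas and Section~\ref{sec:sparse} states our sparse recovery tool. Section~\ref{sec:time} gives the algorithm and its costs. Section~\ref{sec:correct} proves correctness, which completes the proof of Theorem~\ref{thm:main}. Section~\ref{sec:conclusion} lists open questions.

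\section{Technique Overview}\label{sec:tech}

\paragraph{Layer approximation.}
A symmetric norm of $w=q-x_i$ is determined by the counts $N_w(t)$. As in \cite{iw05,bbc17,dswz22}, we estimate these counts and evaluate the norm on a vector that has the estimated counts. The difficulty is to find the few large coordinates of $w$. A linear sketch finds them only when they stand out against the $\ell_2$ norm of the others. Many tiny entries can therefore hide a large one, and this is the source of the factor $\mmc(l)^2$.

\paragraph{Technique I: sparse recovery with an $\ell_\infty$ tail.}
We attach to each point polylogarithmically many orderings of the coordinates. For any two points with difference $w$, and any $k\in\K$, the first $Tk$ positions of their orderings contain every coordinate with $|w_m|>Tw_k^*$. Here $T$ is polylogarithmic. This guarantee does not mention a norm, so one structure serves all norms.

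Each ordering sorts the displacement of the point from a center, and the centers are the nodes of random trees. Comparing points through a common center is familiar from \cite{tz05,iw17}. We split a node by raising displacements from the coordinatewise median to a high power. This is the median-centered Mazur map of Kush, Nikolov and Tang \cite{knt21}, followed by a weighted form of min-hashing \cite{b97}. We apply it to a random set of about $d/(k\log n)$ coordinates. Such a set usually misses the $k$ largest entries of $w$, so the split treats the two points as if they were at $\ell_\infty$ distance $w_k^*$.

\paragraph{Technique II: sampling by rank.}
We inspect a coordinate with probability inversely proportional to its earliest position in the orderings. Rank-based rates of this kind appear in \cite{c15}. The resulting error in each layer is bounded by a ratio of the form in Definition~\ref{def:tm}. If the two norms in that ratio differ by more than a factor $\Lambda/\epsilon$, the whole layer is negligible. This is why the modulus can be truncated.

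\paragraph{Technique III: answers that do not depend on the trees.}
We define an ideal estimator that reads all of $w$ and uses only fresh randomness. The orderings serve only to compute its output quickly. With high probability the oracle returns \emph{exactly} that output, so an adaptive user gains nothing from the answers.

\section{Sparse Recovery Data Structure}\label{sec:sparse}

The following parameters are fixed throughout:
\begin{gather*}
L=\lceil\ln(5ndQ/\delta)\rceil,\qquad D=\lfloor\log_2(3n)\rfloor+1,\qquad \beta=\kappa+1,\\
T_0=\lceil 8D(\beta+\ln(8D))\rceil,\qquad T=2T_0+1,\qquad \Lambda=80\kappa^2T.
\end{gather*}

\begin{definition}[Good families]\label{def:good}
An \emph{order} is a permutation of $[d]$, stored together with its inverse. For a nonempty family $\Pi$ of orders, let $r_\Pi(m)$ be the earliest position of $m$ in any of them. The family is \emph{good} for $w\in\R^d$ if, for all $k\in\K$ and $m\in[d]$,
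\[
|w_m|>T\,w_k^*\quad\Longrightarrow\quad r_\Pi(m)\le Tk .
\]
\end{definition}

A good family remains good when orders are added or $w$ is replaced by $-w$.

\begin{theorem}\label{thm:sparse}
There is a randomized data structure with $\wt O(nd)$ space and initialization time, and $\wt O(d)$ worst-case time to replace a point, that provides the following.
\begin{itemize}
\item For each $i$, a nonempty family $\Pi_i$ of $\wt O(1)$ orders, whose addresses are found in $\wt O(1)$ time.
\item A procedure \textsc{Link}$(q)$ that computes a family of $\wt O(1)$ orders in $\wt O(d)$ time, without changing the data structure.
\end{itemize}
Fix in advance the initial points, a sequence of updates, a vector $q$ and indices $i,j$. After the updates, $\Pi_i\cup\textsc{Link}(q)$ is good for $q-x_i$ with probability at least $1-\kappa e^{-L}$. The same holds for $\Pi_i\cup\Pi_j$ and $x_i-x_j$.
\end{theorem}

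The proof is in Section~\ref{app:sparse}.

\section{Running Time and Space of Our Algorithm}\label{sec:time}

The oracle consists of the points and the structure of Theorem~\ref{thm:sparse}. For a query with norm $l$ and accuracy $\epsilon$, set
\begin{equation}\label{eq:params}
\tau=\tm(l,\Lambda/\epsilon),\qquad \eta=\frac{\epsilon}{5\Lambda\tau},\qquad s=\frac{L}{\eta^2},\qquad \sigma=2Ts .
\end{equation}
Note that $\sigma\ge4T^3\tau^2$ and $\sigma\ge50L$. For $\rho,t\ge0$, define
\[
R_\rho(t)=\max\big(\{1\}\cup\{k\in\K: t\,\phi(k)\le T\rho\}\big).
\]
This is a nonincreasing function of $t$. In Algorithm~\ref{alg}, the vector $w$ is never written down. Each entry that is needed is computed from the two points.

\begin{algorithm}[ht]
\caption{Data structure for all symmetric norms: queries}\label{alg}
\begin{algorithmic}[1]
\Procedure{Query}{$q,\mathsf S,l,\epsilon$}
\State $\Pi_q\gets\textsc{Link}(q)$
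\State \Return $\textsc{Estimate}(q-x_i,\Pi_i\cup\Pi_q,l,\epsilon)$ for each $i\in\mathsf S$
\EndProcedure
\Procedure{EstPair}{$i,j,l,\epsilon$}
\State \Return $\textsc{Estimate}(x_i-x_j,\Pi_i\cup\Pi_j,l,\epsilon)$
\EndProcedure
\Procedure{Estimate}{$w,\Pi,l,\epsilon$}
\For{$u=0,1,\dots,8L+1$} \Comment{Lemma~\ref{lem:sampler}; return $0$ if it aborts}
\State $\CC^u\gets\{m:U^u_m\le\sigma/r_\Pi(m)\}$ for a fresh uniform $U^u\in[0,1]^d$
\EndFor
\State $Z^u\gets\max\big(\{0\}\cup\{|w_m|\phi(k): m\in\CC^u,\ k\in\K,\ U^u_m\le2/k\}\big)$ for each $u\ge1$
\State $\rho\gets\mathrm{median}(Z^1,\dots,Z^{8L+1})$ \Comment{a rough scale}
\State $J\gets\{m\in\CC^0: w_m\ne0,\ U^0_m\le p_m\}$, where $p_m=\min\{1,s/R_\rho(|w_m|)\}$
\State $\wh N(t)\gets\sum_{m\in J,\ |w_m|>t}1/p_m$ \Comment{a step function of $t\ge0$}
\State $\wt N(t)\gets$ the integer nearest to $\min\{d,\wh N(t)\}$, with halves rounded up
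\State \Return $\|\wt w\|_l$, where $\wt w\in\R^d$ satisfies $N_{\wt w}=\wt N$
\EndProcedure
\end{algorithmic}
\end{algorithm}

The function $\wt N$ is nonincreasing, right-continuous and eventually zero. It takes values in $\{0,\dots,d\}$ and has at most $|J|$ jumps. So $\wt w$ exists, and the jumps give its values and their multiplicities.

\begin{lemma}[Sampling time]\label{lem:sampler}
Given $\Pi$, the set $\{(m,U_m):U_m\le\sigma/r_\Pi(m)\}$ for a uniform $U\in[0,1]^d$ can be generated in $O(|\Pi|^2\kappa\sigma)$ worst-case time, by a procedure that aborts with probability at most $e^{-\sigma/3}$.
\end{lemma}
\begin{proof}
A \emph{slot} is a pair of an order in $\Pi$ and a position. Give every slot an independent uniform value in $[0,1]$. Coordinate $m$ \emph{owns} the slot at position $r_\Pi(m)$ of the first order that has $m$ in that position. Let $U_m$ be the value of this slot. Distinct coordinates own distinct slots, so $U$ is uniform.

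For $a\in\K$, \emph{mark} a slot with position in $[a,2a)$ if its value is at most $\min\{1,\sigma/a\}$. Every coordinate that we must output owns a marked slot. For each order and each $a$, we list the marked slots by drawing geometric gaps, and we draw their values from the conditional distribution. Ownership of a marked slot is tested with $|\Pi|$ lookups in the inverse permutations.

The expected number of marked slots is at most $|\Pi|\kappa\sigma$. We abort when their number exceeds twice this bound. Fact~\ref{fact:prob}(b) bounds the probability of aborting.
\end{proof}

In the analysis we may equivalently draw $U$ first, place it on the owned slots, and give the other slots independent auxiliary values.

\begin{lemma}[Time and space]\label{lem:time}
The oracle meets the time and space bounds of Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
Theorem~\ref{thm:sparse} gives the space and the costs of \textsc{Init}, \textsc{UpdateX} and \textsc{Link}. Computing $\tau$ takes $O(\kappa^2)$ time. A call to \textsc{Estimate} runs the sampler $8L+2$ times with $|\Pi|=\wt O(1)$. It then spends $O(\kappa)$ time per sampled coordinate, sorts $J$, and evaluates the norm on at most $|J|$ values. The total is $\wt O(\sigma)=\wt O(\epsilon^{-2}\tau^2)$.
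\end{proof}

\section{Correctness of Our Algorithm}\label{sec:correct}

Let \textsc{Ideal} be the procedure \textsc{Estimate} with every $\CC^u$ replaced by $[d]$ and no aborts. Its output depends only on $w,l,\epsilon$ and the arrays $U^u$. Define
\[
W=\max_{k\in\K}\phi(k)\,w_k^* .
\]
The next lemma is proved in Section~\ref{app:layers}.

\begin{lemma}[\textsc{Ideal} correctness]\label{lem:ideal}
For all $w,l,\epsilon$, with probability at least $1-(2d+1)e^{-L}$, \textsc{Ideal} computes $\rho\ge W$ and returns a number in $(1\pm\epsilon)\|w\|_l$.
\end{lemma}

\begin{lemma}[Exact agreement]\label{lem:agree}
Run \textsc{Estimate} and \textsc{Ideal} with the same arrays $U^u$. If $\Pi$ is good for $w$, no sampler aborts, and \textsc{Ideal} computes $\rho\ge W$, then the two outputs are equal.
\end{lemma}
\begin{proof}
If $w=0$, both return $0$. Let $w\ne0$. We first claim that
\begin{equation}\label{eq:rank}
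r_\Pi(m)\le2T\,R_{\rho'}(|w_m|)\qquad\text{for all $m$ and all $\rho'\ge W$.}
\end{equation}
Write $R=R_{\rho'}(|w_m|)$. The claim is trivial if $2R>d$. Otherwise $2R\in\K$, and the maximality of $R$ gives $|w_m|\phi(2R)>T\rho'\ge T\phi(2R)w^*_{2R}$. Definition~\ref{def:good} with $k=2R$ then gives \eqref{eq:rank}.

Suppose the ideal value of $Z^u$ is at least $W$, and let $(m,k)$ attain it. Put $R=R_W(|w_m|)$. Since $|w_m|\phi(1)\le W$, the definition of $R$ gives $|w_m|\phi(R)\le TW\le T|w_m|\phi(k)$. Hence $\phi(R)\le T\phi(k)$. If $R\ge k$, then Definition~\ref{def:tm} applies to the pair $(k,R)$, because $T\le\Lambda/\epsilon$. It gives $\sqrt{R/k}\le\tau\phi(R)/\phi(k)\le\tau T$. The bound $\sqrt{R/k}\le\tau T$ also holds if $R<k$. Therefore
\[
U^u_m\le\frac2k\le\frac{2T^2\tau^2}{R}\le\frac{4T^3\tau^2}{r_\Pi(m)}\le\frac{\sigma}{r_\Pi(m)},
\]
where the third step is \eqref{eq:rank}. Thus $m\in\CC^u$, and \textsc{Estimate} computes the same $Z^u$.

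If the ideal $Z^u$ is below $W$, then so is the computed one, which is a maximum over fewer pairs. The ideal median is at least $W$, so the two medians are equal.

Finally, every $m$ in the ideal set $J$ has $U^0_m\le s/R_\rho(|w_m|)\le\sigma/r_\Pi(m)$ by \eqref{eq:rank}. So the two sets $J$ are equal, and so are the outputs.
\end{proof}

\begin{lemma}[\textsc{Query} and \textsc{EstPair} correctness]\label{lem:correct}
The oracle has both correctness guarantees of Theorem~\ref{thm:main}.
\end{lemma}
\begin{proof}
Call an invocation of \textsc{Estimate} \emph{bad} if its family is not good, or the event of Lemma~\ref{lem:ideal} fails, or a sampler aborts. By Lemma~\ref{lem:agree}, an invocation that is not bad returns the ideal output, and that output is correct. If the operations are fixed in advance, an invocation is bad with probability at most
\begin{equation}\label{eq:bad}
\kappa e^{-L}+(2d+1)e^{-L}+(8L+2)e^{-\sigma/3}\le5de^{-L}\le\frac{\delta}{nQ}.
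\end{equation}
An operation makes at most $n$ invocations, which proves the first guarantee.

Now consider an adaptive user and fix its coins. There are three independent sources of randomness: the coins $\omega$ of Theorem~\ref{thm:sparse}, the arrays $U^u$ of the successive invocations, and the auxiliary values of the samplers. In the \emph{ideal game}, the user receives the outputs of \textsc{Ideal}. The resulting sequence of operations is a function of the arrays alone, so it is independent of $\omega$.

Run the real oracle on this sequence, with the same arrays. Each invocation is still bad with probability at most \eqref{eq:bad}. For the first term, condition on all the arrays and apply Theorem~\ref{thm:sparse}. For the other two, condition on everything that precedes the invocation; its own arrays and auxiliary values are fresh.

There are at most $nQ$ invocations, so with probability at least $1-\delta$ none is bad. In that case the real oracle gives the ideal answer at every step. By induction on the steps, the real interaction is then identical to the ideal game, and all its answers are correct.
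\end{proof}

Lemmas~\ref{lem:time} and~\ref{lem:correct} prove Theorem~\ref{thm:main}.

\section{Conclusion}\label{sec:conclusion}

The modulus of concentration governs linear sketches of symmetric norms, but distance oracles can be much faster. One dynamic structure of near-linear size handles all symmetric norms, at a cost per distance controlled by the truncated modulus. Our upper and lower bounds do not match, and they leave the following questions.
\begin{itemize}
\item The upper bound is quadratic in the truncated modulus and the lower bound is linear. Which is right?
\item For an individual norm, the lower bound uses the truncation level $2$. Can the level $\Lambda/\epsilon$ in the upper bound be lowered to $O(1/\epsilon)$ while keeping near-linear preprocessing?
\end{itemize}

\appendix

\paragraph{Roadmap.}
Section~\ref{app:prelim} collects standard tools. Section~\ref{app:norms} treats symmetric norms and the truncated modulus. Section~\ref{app:layers} proves Lemma~\ref{lem:ideal}, Section~\ref{app:sparse} proves Theorem~\ref{thm:sparse}, and Section~\ref{app:lower} proves the lower bound.

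\section{Preliminaries}\label{app:prelim}

\begin{fact}[Bernstein, Chernoff and Hoeffding bounds]\label{fact:prob}
Let $X$ be a sum of independent random variables.
\begin{itemize}
\item[(a)] If each term is within $v$ of its mean and $\mathrm{Var}[X]\le V$, then $\Pr[|X-\mathbb EX|>\sqrt{2VL}+vL]\le2e^{-L}$.
\item[(b)] If the terms are indicators and $\mathbb EX\le\mu$, then $\Pr[X>2\mu]\le e^{-\mu/3}$.
\item[(c)] If the terms are $g$ indicators, each of mean at most $1/4$, then $\Pr[X\ge g/2]\le e^{-g/8}$.
\end{itemize}
\end{fact}

\begin{theorem}[Disjointness under a product distribution, \cite{bfs86}]\label{thm:bfs}
There are constants $c_0,\delta_0>0$ such that, for every sufficiently large $K$, some distribution $\mu$ on subsets of $[K]$ has the following property. Every two-party protocol that decides whether two independent samples of $\mu$ are disjoint, with error probability at most $\delta_0$, communicates at least $c_0\sqrt K$ bits.
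\end{theorem}

\section{Symmetric Norms}\label{app:norms}

\subsection{Flat Vectors}

A symmetric norm is monotone in the magnitudes of the entries \cite[Proposition IV.1.1]{bha97}. We use this without comment.

\begin{lemma}\label{lem:flat}
For every $w\in\R^d$ and all $1\le a\le b\le d$,
\[
\frac{\phi(a)}{a}\sum_{j\le a}w_j^*\le\|w\|_l,\qquad
\phi(a)\le\phi(b)\le\frac ba\,\phi(a),\qquad
W\le\|w\|_l\le\kappa W .
\]
\end{lemma}
\begin{proof}
For the first claim, average the $a$ cyclic shifts of $(w_1^*,\dots,w_a^*)$ and use the triangle inequality. Applying that claim with $b$ in place of $a$ to a vector of $a$ ones gives $\phi(b)\le(b/a)\phi(a)$. Monotonicity gives $\phi(a)\le\phi(b)$ and $W\le\|w\|_l$. Finally, for each $k\in\K$, the entries with sorted positions in $[k,2k)$ form a vector of norm at most $\phi(k)w_k^*\le W$. These $\kappa$ vectors sum to $w$.
\end{proof}

\subsection{Bounds on the Truncated Modulus}

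Part (a) below follows the argument of \cite[Lemmas 3.12 and 3.14]{bbc17}.

\begin{lemma}\label{lem:compare}
(a) For all $\lambda$, we have $\tm(l,\lambda)=O(\mmc(l)\sqrt{\log d})$.

(b) Let $p\ge2$. If $b/a\le F\cdot(\phi(b)/\phi(a))^p$ for all $a\le b$ in $\K$, then $\tm(l,\lambda)^2\le F\lambda^{p-2}$.
\end{lemma}
\begin{proof}
(a) Let $a\le b$. A unit vector with $a$ equal nonzero entries shows that $\mathfrak b_b\ge\phi(a)/\sqrt a$. A uniform unit vector $X\in\R^b$ satisfies $\|X\|_l\le\phi(b)\|X\|_\infty$, and the median of $\|X\|_\infty$ is $O(\sqrt{\log(2b)/b})$. So $M_b=O(\sqrt{\log d})\,\phi(b)/\sqrt b$. Now use $\mathfrak b_b\le\mmc(l)M_b$.

(b) The square of the ratio in Definition~\ref{def:tm} is $(b/a)(\phi(b)/\phi(a))^{-2}\le F(\phi(b)/\phi(a))^{p-2}\le F\lambda^{p-2}$.
\end{proof}

The last column of Table~\ref{tab} follows from part (b).
\begin{itemize}
\item Cotype $p$ means that $(\sum\|v_i\|_l^p)^{1/p}\le C\,\mathbb E\|\sum\pm v_i\|_l$, with random signs. Taking $b/a$ disjointly supported vectors of $a$ ones gives $F=C^p$.
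\item The Orlicz norm $\inf\{\alpha:\sum_mG(|w_m|/\alpha)\le1\}$ has $G(1/\phi(k))=1/k$, which gives $F=C_G$.
\item The inequality $\phi(b)\ge(b/a)^{1/p}\phi(a)$ holds for $\ell_r$ with $r\le p$. It is preserved by weighted sums and maxima, which gives $F=1$.
\item The Lorentz norm $(\sum_jj^{r/p-1}(w_j^*)^r)^{1/r}$ has $\phi(j)=\Theta(j^{1/p})$, which gives $F=O(1)$.
\item In the last two rows, $\phi(j)$ is $\min\{j,k\}^{1/p}$ and $\min\{j,k\}$. Both give $F=d/k$, with exponents $p$ and $2$ respectively.
\end{itemize}
For the middle column, the first three classes contain $\ell_p$, for which $\mmc^2=\Theta(d^{1-2/p})$ \cite{bbc17}. The other entries follow from part (a) with $\lambda=d$ and $b=\max\K$. Take $a=1$, except in the last row, where $a\in(k/2,k]$.

\section{Analysis of Layer Approximation}\label{app:layers}

All quantities in this section refer to \textsc{Ideal}. Lemma~\ref{lem:ideal} is trivial for $w=0$, so we assume $w\ne0$. It then follows from Lemmas~\ref{lem:scale} and~\ref{lem:layers}, because $U^0$ is independent of $\rho$.

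\subsection{From Layer Counts to Norms}

\begin{lemma}\label{lem:stable}
Let $w,w'\in\R^d$ and $b(t)=\max\{N_w(t),N_{w'}(t)\}$. Then
\[
\big|\|w\|_l-\|w'\|_l\big|\le\int_0^\infty\frac{|N_w(t)-N_{w'}(t)|}{b(t)}\,\phi(b(t))\,dt,
\]
where the integrand is $0$ when $b(t)=0$.
\end{lemma}
\begin{proof}
The dual norm is also symmetric. By duality and the rearrangement inequality, $\|w\|_l=\max_y\sum_jy_jw_j^*$, where $y$ ranges over the vectors of the dual unit ball with $y_1\ge\dots\ge y_d\ge0$. Put $\psi_y(k)=\sum_{j\le k}y_j$. Then $\psi_y(k)\le\phi(k)$ and
\[
\sum_jy_jw_j^*=\int_0^\infty\psi_y(N_w(t))\,dt .
\]
Since $y$ is nonincreasing, $0\le\psi_y(b)-\psi_y(a)\le\frac{b-a}{b}\psi_y(b)\le\frac{b-a}{b}\phi(b)$ whenever $0\le a\le b$ and $b\ge1$. So for each $y$, the values at $w$ and $w'$ differ by at most the stated integral. The same is then true of the maxima.
\end{proof}

\subsection{The Rough Scale}

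The rough scale comes from a random diagonal map into $\ell_\infty$, in the spirit of the embedding of Orlicz norms in \cite{ann17}.

\begin{lemma}\label{lem:scale}
With probability at least $1-e^{-L}$, we have $W\le\rho\le20\kappa W$.
\end{lemma}
\begin{proof}
Fix $u\ge1$, and let $k_0\in\K$ attain $W$. If one of the $k_0$ largest coordinates has $U^u_m\le2/k_0$, then $Z^u\ge W$. This fails with probability at most $e^{-2}$.

Next let $m$ have sorted position in $[a,2a)$, where $a\in\K$. Then $|w_m|\le W/\phi(a)$. If $|w_m|\phi(k)>20\kappa W$, then $\phi(k)>20\kappa\phi(a)$, and Lemma~\ref{lem:flat} gives $k>20\kappa a$. Such a pair $(m,k)$ enters the maximum only if $U^u_m<1/(10\kappa a)$. There are at most $a$ coordinates for each $a\in\K$, so $\Pr[Z^u>20\kappa W]\le1/10$.

Since $e^{-2}+1/10<1/4$, Fact~\ref{fact:prob}(c) with $g=8L+1$ finishes the proof.
\end{proof}

\subsection{The Estimated Layers}

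\begin{lemma}\label{lem:layers}
Fix $\rho\in[W,20\kappa W]$. With probability at least $1-2de^{-L}$ over $U^0$, we have $\big|\|\wt w\|_l-\|w\|_l\big|\le\epsilon\|w\|_l$.
\end{lemma}
\begin{proof}
Both $N_w(t)$ and $\wt N(t)$ vanish for $t\ge w_1^*$. For $0<t<w_1^*$, write $N=N_w(t)\ge1$, $\wt N=\wt N(t)$ and $R=R_\rho(t)$. Since $t\phi(1)\le W\le T\rho$, we have
\begin{equation}\label{eq:R}
\phi(R)\le\min\{\phi(d),\,T\rho/t\}.
\end{equation}
Also $N<2R$. Otherwise $2R\in\K$ and $t\phi(2R)<w^*_{2R}\phi(2R)\le T\rho$, contrary to the maximality of $R$.

\emph{Step 1: concentration.} Let $t'$ be a nonzero magnitude of an entry of $w$, and consider
\[
\sum_{m:\,|w_m|\ge t'}\mathbf 1[U^0_m\le p_m]/p_m .
\]
Every term has mean $1$. A term with $p_m=1$ is constant. Every other term lies in $[0,v]$ and has variance at most $v$, where $v=R_\rho(t')/s=\eta^2R_\rho(t')/L$. Apply Fact~\ref{fact:prob}(a) to each of the at most $d$ values $t'$.

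If $t'$ is the smallest magnitude above $t$, then the sum equals $\wh N(t)$, its mean is $N$, and $R_\rho(t')\le R$. So with probability at least $1-2de^{-L}$, we have $|\wh N(t)-N|\le\eta\sqrt{2NR}+\eta^2R$ for all $t\in(0,w_1^*)$. Assume this event. Since $N$ is an integer in $[d]$, capping at $d$ does not increase the error and rounding at most doubles it. Hence
\begin{equation}\label{eq:conc}
|\wt N-N|\le3\eta\sqrt{NR}+2\eta^2R .
\end{equation}

\emph{Step 2: one layer.} Let $b=\max\{N,\wt N\}$ and $\gamma=2\epsilon/\Lambda$. By \eqref{eq:params}, $\gamma=10\eta\tau$. We claim that
\begin{equation}\label{eq:layer}
E(t):=\frac{|\wt N-N|}{b}\,\phi(b)\le\gamma\,\phi(R).
\end{equation}
From $N<2R$, \eqref{eq:conc} and $\eta\le1/10$, we get $b\le4R$. Put $\vartheta=\eta\sqrt{R/b}$. By \eqref{eq:conc},
\[
|\wt N-N|/b\le\min\{1,3\vartheta+2\vartheta^2\}\le\min\{1,5\vartheta\}.
\]
There are three cases.
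\begin{itemize}
\item If $\phi(b)\le\gamma\phi(R)$, then $E(t)\le\phi(b)\le\gamma\phi(R)$.
\item If $b\ge R$, then $\phi(b)\le(b/R)\phi(R)$. So $E(t)\le5\eta\sqrt{b/R}\,\phi(R)\le10\eta\,\phi(R)\le\gamma\phi(R)$.
\item Otherwise $b<R$ and $\phi(R)<\phi(b)/\gamma$. Let $a$ be the largest power of two with $a\le b$. Then $\phi(b)\le2\phi(a)$, so $\phi(R)\le(\Lambda/\epsilon)\phi(a)$. Definition~\ref{def:tm} applies to the pair $(a,R)$, and
\[
E(t)\le5\eta\sqrt R\cdot\frac{2\phi(a)}{\sqrt a}\le10\eta\tau\,\phi(R)=\gamma\,\phi(R).
\]
\end{itemize}

\emph{Step 3: all layers.} We have $w_1^*\le T\rho/\phi(1)$. Therefore
\begin{align*}
\big|\|\wt w\|_l-\|w\|_l\big|
&\le\gamma\int_0^{T\rho/\phi(1)}\min\{\phi(d),T\rho/t\}\,dt
=\gamma T\rho\Big(1+\ln\frac{\phi(d)}{\phi(1)}\Big)\\
&\le2\kappa\gamma T\rho\le40\kappa^2T\gamma\,\|w\|_l=\epsilon\|w\|_l .
\end{align*}
The first step combines Lemma~\ref{lem:stable}, \eqref{eq:layer} and \eqref{eq:R}. The third uses $\phi(d)\le d\,\phi(1)$, and the fourth uses $\rho\le20\kappa W\le20\kappa\|w\|_l$.
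\end{proof}

\section{Details of the Sparse Recovery Structure}\label{app:sparse}

\subsection{Hashing to a Signed Coordinate}

Let $E_e$, for $e\in[d]\times\{\pm1\}$, be independent exponential random variables of mean $1$. For $u\in\R^d$ and $e=(m,\varsigma)$, put $a_e(u)=\max\{\varsigma u_m,0\}^\beta$. Define $h(0)=\bot$. For $u\ne0$, let $h(u)$ be the $e$ that minimizes $E_e/a_e(u)$, where division by zero gives $+\infty$. In particular, $h(u)=(m,\varsigma)$ implies $\varsigma u_m>0$.

\begin{lemma}\label{lem:hash}
For every $u\ne0$ and every $v$, we have $\Pr[h(u)\ne h(v)]\le2\beta\|u-v\|_\infty/\|u\|_\infty$.
\end{lemma}
\begin{proof}
Let $a_e^-$ and $a_e^+$ be the smaller and the larger of $a_e(u)$ and $a_e(v)$. Suppose $a_e^->0$. The event that $E_e/a^-_e<E_f/a^+_f$ for all $f\ne e$ has probability
\[
\frac{a_e^-}{a_e^-+\sum_{f\ne e}a_f^+}\ge\frac{a_e^-}{\sum_fa_f^+},
\]
and it implies $h(u)=h(v)=e$. These events are disjoint, so $\Pr[h(u)\ne h(v)]\le\sum_e(a_e^+-a_e^-)/\sum_ea_e^+$.

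Put $y_e=(a_e^+)^{1/\beta}$. The mean value theorem gives $a_e^+-a_e^-\le\beta y_e^{\beta-1}\|u-v\|_\infty$. H\"older's inequality gives $\sum_ey_e^{\beta-1}\le(2d)^{1/\beta}\|y\|_\beta^{\beta-1}\le2\|y\|_\beta^{\beta-1}$. The probability is therefore at most $2\beta\|u-v\|_\infty/\|y\|_\beta$, and $\|y\|_\beta\ge\|u\|_\infty$.
\end{proof}

\subsection{The Static Structure}

Let $P$ be a nonempty list of at most $3n$ points, and let $k\in\K$. A \emph{$k$-tree} on $P$ is built recursively. Its root stores three objects:
\begin{itemize}
\item the \emph{center} $c$, a coordinatewise median of $P$;
\item a set $A\subseteq[d]$ that contains each coordinate independently with probability $1/(8Dk)$;
\item an independent copy of the hash function $h$.
\end{itemize}
The \emph{key} of a vector $y$ at this node is $h((y-c)_A)$. For each key other than $\bot$ that occurs in $P$, the root has a child. That child is a $k$-tree, with fresh randomness, on the points that have the key.

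The \emph{path} of any $y\in\R^d$ starts at the root and follows the key of $y$ for as long as the corresponding child exists. Points with key $(m,\varsigma)$ lie strictly on one side of the median in coordinate $m$. So a child has at most half the points of its parent, and every path has at most $D$ nodes.

A \emph{forest} $\mathcal F$ on $P$ consists of $2L$ independent $k$-trees for each $k\in\K$. For $y\in\R^d$, the family $\Pi_{\mathcal F}(y)$ has one order for each node on each path of $y$. If the node has center $c$, that order lists the coordinates by decreasing $|y_m-c_m|$.

The family $\Pi_{\mathcal F}(y)$ has at most $2L\kappa D$ orders and is computed in $\wt O(d)$ time. A node takes $O(d)$ words, including an array of its children. The nodes at one depth of a tree hold disjoint nonempty sublists of $P$. So the forest, together with $\Pi_{\mathcal F}(x)$ for all $x\in P$, is built in $\wt O(|P|d)$ worst-case time.

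\begin{lemma}\label{lem:forest}
For fixed $P$, $x\in P$ and $q\in\R^d$, the family $\Pi_{\mathcal F}(x)\cup\Pi_{\mathcal F}(q)$ is good for $w=q-x$ with probability at least $1-\kappa e^{-L}$.
\end{lemma}
\begin{proof}
Fix $k\in\K$ and one $k$-tree. Let $\theta=w_k^*$ and $H=\{m:|w_m|>\theta\}$, so that $|H|<k$. For a node with center $c$, let
\[
B_c=\{m:|x_m-c_m|>T_0\theta\}.
\]
Call the node \emph{far} if $|B_c|>T_0k$.

Expose the randomness along the path of $x$. The choices made above a node determine its center and whether $q$ reaches it. Its own $A$ and $h$ are independent of those choices. Suppose that both points reach a far node. Then
\[
\Pr[A\cap H\ne\emptyset]\le\frac1{8D},\qquad
\Pr[A\cap B_c=\emptyset]\le e^{-T_0/(8D)}\le\frac1{8D}.
\]
If neither event occurs, then $u=(x-c)_A$ and $v=(q-c)_A$ satisfy $\|u\|_\infty>T_0\theta$ and $\|u-v\|_\infty\le\theta$. In particular $u\ne0$, even when $\theta=0$, so $x$ continues to a child. By Lemma~\ref{lem:hash}, $q$ has a different key with probability at most $2\beta/T_0\le1/(4D)$.

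So the common part of the two paths ends at this node with conditional probability at most $1/(2D)$. Summing over the at most $D$ depths, the last common node is far with probability at most $1/2$.

Suppose that it is not far, and let $c$ be its center. The set $B_c$ is a prefix of the order of $x$ at this node, and $|B_c|\le T_0k$. The set $B_c'=\{m:|q_m-c_m|>(T_0+1)\theta\}$ is a prefix of the order of $q$. It is contained in $B_c\cup H$, so $|B_c'|\le(T_0+1)k$. By the triangle inequality, every $m$ with $|w_m|>(2T_0+1)\theta=T\theta$ lies in $B_c\cup B'_c$. Hence it has position at most $Tk$ in one of the two orders.

Thus the condition of Definition~\ref{def:good} fails for this $k$ with probability at most $2^{-2L}\le e^{-L}$. A union bound over $\K$ gives the lemma.
\end{proof}

\subsection{Updates}

We adapt the logarithmic method and global rebuilding \cite{bs80,ovl81}. Pair queries need one addition: each point keeps its orders for the blocks that existed when it arrived.

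\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
\emph{Appending points.} A \emph{ledger} is an append-only list $z_1,z_2,\dots$ of at most $3n$ points. Its \emph{blocks} are the index intervals $I_{a,b}=((b-1)2^a,\,b2^a]$, for $0\le a<D$ and $b\ge1$. Each block gets an independent forest on its points, together with the families of those points. The work for $I_{a,b}$ is spread evenly over the appends numbered $b2^a,\dots,(b+1)2^a-1$. At most one block for each $a$ is under construction at a time, so this costs $\wt O(d)$ per append. A finished block is never changed.

After $t$ appends, the finished blocks are those with $(b+1)2^a\le t+1$. They lie in $[t]$ and include all its singletons, so the maximal finished blocks partition $[t]$. If $I_{a,b}$ is maximal, then the interval $I_{a+1,\lceil b/2\rceil}$ is not finished, which gives $(b+3)2^a>t+1$. Hence there are at most two maximal blocks for each $a$.

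Define \textsc{Link}$(y)$ to be the union of $\Pi_{\mathcal F}(y)$ over the forests $\mathcal F$ of the maximal finished blocks. It has $\wt O(1)$ orders and takes $\wt O(d)$ time. Just before appending $z_t$, we compute and store \textsc{Link}$(z_t)$. The family of $z_t$ consists of this stored link, the identity order, and $\Pi_{\mathcal F}(z_t)$ for the at most $D$ finished blocks that contain $t$. These blocks are located by index arithmetic.

\emph{Goodness.} Every index $t$ lies in one of the blocks used by \textsc{Link}$(q)$. If $\mathcal F$ is the forest of that block, then the family of $z_t$ together with \textsc{Link}$(q)$ contains $\Pi_{\mathcal F}(z_t)\cup\Pi_{\mathcal F}(q)$. The choice of the block and its points do not depend on any randomness, so Lemma~\ref{lem:forest} applies. For $t<t'$, the same argument applies to $z_t$ and the stored link of $z_{t'}$. For $t=t'$ the difference is zero, and every family is good.

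\emph{Replacing points.} \textsc{Init} appends $x_1,\dots,x_n$ to an \emph{active} ledger. An update appends the new point. In each ledger we keep a pointer to the latest copy of each $x_i$, and $\Pi_i$ is the family of that copy in the active ledger.

To bound the length, divide the updates into phases of $n$. Each phase starts a second, empty ledger. The $j$-th update of the phase appends the new point to both ledgers, and then appends the current $x_j$ to the second. At the end of the phase, the second ledger has length $2n$ and contains every current point. It becomes the active ledger, and the memory area of the old one is reused.

No ledger exceeds length $3n$, and an update makes three appends. The space of a ledger is bounded by the time spent on it, which is $\wt O(nd)$.
\end{proof}

\section{Lower Bound}\label{app:lower}

\begin{definition}[Local oracle]
A \emph{$(B,t)$-local oracle} for a norm and an accuracy $\epsilon$ maps a data set $x_1,\dots,x_n\in\{-1,0,1,2\}^d$ to records $\Gamma_1,\dots,\Gamma_n\in\{0,1\}^B$. Given $i$ and $j$, its query algorithm adaptively reads at most $t$ bits of $\Gamma_i$ and $\Gamma_j$. With probability at least $2/3$, it returns a $(1\pm\epsilon)$-approximation of the distance between $x_i$ and $x_j$. Both stages may use unlimited computation and a shared random string that is independent of the data.
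\end{definition}

In our oracle, the record of a point is the point itself together with its orders. So it is local with $B=\wt O(d)$ and $t=\wt O(\epsilon^{-2}\tm(l,\Lambda/\epsilon)^2)$.

\begin{theorem}\label{thm:lower}
There is a constant $c>0$ such that the following holds for every symmetric norm $l$ on $\R^d$, whenever $d+B\le c\sqrt n$.
\begin{itemize}
\item[(a)] Every $(B,t)$-local oracle for $l$ with accuracy $0.1$ has $t\ge c\cdot\tm(l,2)$.
\item[(b)] Let $0<\epsilon\le0.1$ and $\lambda\ge1$. There is a symmetric norm $l'$ with $l\le l'\le(1+2\epsilon\lambda)\,l$ such that every $(B,t)$-local oracle for $l'$ with accuracy $\epsilon$ has $t\ge c\cdot\tm(l,\lambda)$.
\end{itemize}
\end{theorem}

Records may depend on the whole data set, so a communication lower bound does not apply directly. We first make two records nearly independent by conditioning on a few others. This is the correlation rounding argument of \cite{rt12}.

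\begin{proof}
\emph{Encoding disjointness.} In part (a), set $\lambda=2$. Let $a\le b$ attain $\tm(l,\lambda)$, and put $K=b/a$. Then $K\ge\tm(l,\lambda)^2$. Every correct oracle has $t\ge1$, so we may assume that $K$ is large enough for Theorem~\ref{thm:bfs}.

Split the first $b$ coordinates into $K$ groups of size $a$. For $X\subseteq[K]$, let $f(X)$ be $2$ on the groups in $X$ and $0$ elsewhere. For $X'\subseteq[K]$, let $f'(X')$ be $-1$ on the groups in $X'$, $+1$ on the other groups, and $0$ elsewhere. The entries of $f(X)-f'(X')$ have magnitude $3$ on the groups in $X\cap X'$, and magnitude $1$ on all other groups.

In part (a), the distance is $\phi(b)\le2\phi(a)$ for disjoint sets and at least $3\phi(a)$ otherwise. In part (b), define
\[
\|w\|_{l'}=\|w\|_l+\frac{2\epsilon\,\phi(b)}{a}\sum_{j\le a}w_j^* .
\]
Lemma~\ref{lem:flat} gives $l\le l'\le(1+2\epsilon\lambda)l$. The $l'$-distance is $(1+2\epsilon)\phi(b)$ for disjoint sets and at least $(1+6\epsilon)\phi(b)$ otherwise. In both parts, the stated accuracy decides disjointness. A majority over a constant number of independent oracles reduces the error to $\delta_0/2$, and multiplies $B$ and $t$ by a constant.

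\emph{A random data set.} Let $\nu=\lfloor n/2\rfloor$. Draw $X_i,X_i'$ for $i\in[\nu]$ independently from the distribution $\mu$ of Theorem~\ref{thm:bfs}. Set $x_i=f(X_i)$ and $x_{\nu+i}=f'(X'_i)$, and add a zero vector if $n$ is odd. Fix the random string so that the query $(i,\nu+j)$ errs with probability at most $\delta_0/2$, over the data and uniformly random distinct $i,j\in[\nu]$. The variable $Y_i=(X_i,X_i',\Gamma_i,\Gamma_{\nu+i})$ has entropy at most some $h_0=O(d+B)$.

\emph{Conditioning.} Write $\mathsf H$ for entropy and $\mathsf I$ for mutual information. Let $\iota=(i_1,\dots,i_\nu)$ be an independent uniform permutation of $[\nu]$. Put
\[
V_u=(\iota,Y_{i_1},\dots,Y_{i_u}),\qquad e_u=\mathsf H(Y_{i_{u+1}}\mid V_u)\in[0,h_0].
\]
Exchanging $i_{u+1}$ and $i_{u+2}$ preserves the law of $\iota$. Hence $e_u-e_{u+1}=\mathsf I(Y_{i_{u+1}};Y_{i_{u+2}}\mid V_u)$. With $u_0=\lfloor\sqrt\nu\rfloor$, some $0\le u<u_0$ makes this difference at most $h_0/u_0$. Fix that $u$, and write $V=V_u$, $i=i_{u+1}$ and $j=i_{u+2}$.

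For fixed $i_1,\dots,i_u$, the remaining sets $X_m$ are independent. Their mutual informations with $(Y_{i_1},\dots,Y_{i_u})$ therefore sum to at most $uh_0$. Also $X_i$ is independent of $\iota$. So $\mathsf I(X_i;V)\le uh_0/(\nu-u)$, and the same bound holds for $\mathsf I(X'_j;V)$.

\emph{The protocol.} Alice and Bob receive independent samples $X$ and $X'$ of $\mu$. They draw $V$ with public coins. Alice privately draws $\Gamma$ from the law of $\Gamma_i$ given $V$ and $X_i=X$. Bob privately draws $\Gamma'$ from the law of $\Gamma_{\nu+j}$ given $V$ and $X'_j=X'$. If a conditioning event has probability zero, the player chooses arbitrarily. They then run the query $(i,\nu+j)$ on these two records, sending one bit for each bit read.

The relative entropy of the law of $(V,X_i,\Gamma_i,X'_j,\Gamma_{\nu+j})$ with respect to the law of $(V,X,\Gamma,X',\Gamma')$ equals
\[
\mathsf I\big((X_i,\Gamma_i);(X'_j,\Gamma_{\nu+j})\mid V\big)+\mathsf I(X_i;V)+\mathsf I(X'_j;V)
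\le\frac{h_0}{u_0}+\frac{2u_0h_0}{\nu-u_0}=O\Big(\frac{d+B}{\sqrt n}\Big).
\]
If $c$ is small enough, Pinsker's inequality bounds the total variation distance between the two laws by $\delta_0/2$. Whether the query errs is a function of this tuple, so the protocol errs with probability at most $\delta_0$. It sends $O(t)$ bits. Theorem~\ref{thm:bfs} now gives $t=\Omega(\sqrt K)=\Omega(\tm(l,\lambda))$.
\end{proof}

\end{document}
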